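\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}

\title{Active Learning Polynomial Threshold Functions:\\ One-Point Queries Need Every Derivative, Two-Point Queries Need None}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Eliezer, Hopkins, Yang, and Yu showed that a degree-$d$ univariate polynomial threshold function $\sgn(f)$ can be actively learned from the signs of $f(x),f'(x),\ldots,f^{(d-1)}(x)$. We prove that these $d$ measurements cannot be improved by any finite set of questions about a single point. Let an oracle take arbitrary linear measurements of $f$ at each point $x$ and report an arbitrary finite-valued measurable function of the results. If the span of its measurements omits even one of these derivatives, then labeling $n$ points takes $n$ queries. We also give an example showing that the barrier disappears for questions about two points: a single query type, reporting $O(\log d)$ bits about the ratio $f(x)/f(y)$, labels $n$ points in $d^{O(1)}\log n$ queries and uses no derivatives.
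\end{abstract}

\section{Introduction}
An active learner tries to label a large pool of data while consulting an expert about very little of it. When the expert supplies only labels, this is hopeless in the worst case for most natural classes \cite{Das}. Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ} showed that richer questions can restore an exponential saving. This leaves a design problem for each class: what is the least that the expert must be able to observe?

For univariate polynomial threshold functions (PTFs), Ben-Eliezer, Hopkins, Yang, and Yu (BHYY) \cite{BHYY} proposed derivatives. They proved that the signs of $f(x),f'(x),\ldots,f^{(d-1)}(x)$ suffice to label $n$ points in $O(d^3\log n)$ queries, and that $\Omega(n)$ queries are needed if one derivative is removed from the list. As they point out, high derivatives are hard for an annotator to assess, so one would like to do without them.

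Their lower bound does not rule this out, since it only concerns sublists of their own queries. An expert who cannot observe $f^{(d-1)}(x)$ might still report a thousand digits of $f(x)$, or say whether $\log|f|$ is concave at $x$, or measure a combination of derivatives that varies with $x$. The information is certainly there, since the exact values of $f$ at $d+1$ points determine it.

We show that every such attempt fails. Among oracles that answer questions about one point with a bounded number of bits, \emph{the derivatives used by BHYY span the unique minimal space of linear measurements that permits active learning}. We then show that the restriction to one point is essential. With questions about pairs of points, a few bits about the values of $f$ are enough, whatever its degree.

\subsection{Background}
Fix $d\ge2$. Let $H_d\cong\R^{d+1}$ be the space of real polynomials of degree at most $d$. A polynomial $f$ gives the point $x$ the label $\sgn f(x)$, where $\sgn(0)=1$. In \emph{perfect learning}, the learner receives a set $S\subset\R$ of $n$ points and must label all of them without error under an unknown $f\in H_d$. The query complexity $q(n)$ is the optimal expected number of queries, in the worst case over $S$ and $f$. Queries may mention only points of $S$, and label queries are always available.

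\begin{definition}[One-Point Oracle]
A one-point oracle is a map $Q:\R\times H_d\to\Sigma$, where $\Sigma$ is finite and $Q(x,\cdot)$ is Lebesgue measurable for each $x$. A query at $x$ returns $Q(x,f)$.

Let $\mathcal V_x$ be a vector space of linear functionals on $H_d$ that contains $f\mapsto f(x)$. We say that $Q$ \emph{measures only} $\mathcal V_x$ at $x$ if $Q(x,f)=Q(x,g)$ whenever $f$ and $g$ agree on all functionals in $\mathcal V_x$.
\end{definition}

Any finite list of measurable yes/no questions about a point forms a one-point oracle. The dependence on $x$ is unrestricted, and $\Sigma$ may be arbitrarily large. The derivative queries of BHYY measure only
\[
\mathcal D_x=\operatorname{span}\{f\mapsto f^{(i)}(x): 0\le i\le d-1\}.
\]

\subsection{Results}
Our main theorem says that no part of $\mathcal D_x$ can be dropped or traded for something else.

\begin{theorem}[One-Point Queries Need Every Derivative (Theorem~\ref{thm:main})]\label{thm:intro-main}
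Let $Q$ be a one-point oracle that measures only $\mathcal V_x$ at each $x$. If $\mathcal D_x\not\subseteq\mathcal V_x$ for uncountably many $x$, then perfectly learning $(\R,H_d)$ with $Q$ requires
\[
q(n)\ge n .
\]
A learner that may fail with probability $1/3$ still needs $n/3$ expected queries, and active PAC learning to error $\eps$ needs $\Omega(1/\eps)$.
\end{theorem}

Conversely, if $\mathcal D_x\subseteq\mathcal V_x$ for every $x$, then the measurements suffice to answer derivative queries, and the algorithm of BHYY applies. Theorem~\ref{thm:intro-main} rules out, for instance, every one-point oracle that computes its answer from $x$ and the exact values of one of the following:
\begin{enumerate}
\item all of $f(x),\ldots,f^{(d)}(x)$ except one derivative $f^{(j)}(x)$, where $1\le j\le d-1$;
\item $f(x)$ and any $d-2$ other linear measurements, which may depend on $x$;
\item $f(x),f(x+h),\ldots,f(x+(d-1)h)$, for any step $h=h(x)\neq0$, however small.
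\end{enumerate}
The lower bound of BHYY \cite[Theorem 1.3]{BHYY} is the special case of the first item in which the oracle reports the sign of each measurement.

Next we turn to questions about two points. When $f(x)f(y)\ne0$, put
\[
\lambda_f(x,y)=\bigl|\ln|f(x)/f(y)|\bigr|.
\]
The \emph{ratio query} on $x,y$ returns
\[
R_f(x,y)=
\begin{cases}
\textsf{zero} & \text{if } f(x)f(y)=0,\\
\textsf{close} & \text{if } \lambda_f(x,y)\le \frac1{4d},\\
\lfloor 2d\ln\lambda_f(x,y)\rfloor \bmod 2d^2 & \text{otherwise.}
\end{cases}
\]
Informally, the expert counts the orders of magnitude between the two values and reports the leading digits of the count, but not its length. There are $2d^2+2$ possible answers.

\begin{theorem}[Two-Point Queries Need No Derivatives (Theorem~\ref{thm:two})]\label{thm:intro-two}
The query complexity of perfectly learning $(\R,H_d)$ with ratio queries is
\[
q(n)\le d^{O(1)}\log n.
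\]
The same bound holds if ratio queries are replaced by the $d+1$ \emph{first-order queries}
\[
\sgn\bigl(e^{1/(2d)}f(y)^2-f(x)^2\bigr)
\quad\text{and}\quad
\sgn\bigl((x-y)f'(x)-(t-\tfrac12)f(x)\bigr),\quad t=1,\ldots,d.
\]
\end{theorem}

The ratio query is not algebraic, and the first-order queries use $f'$. One of these two features is unavoidable.

\begin{theorem}[Algebraic Queries on Two Values Fail (Section~\ref{sec:alg})]\label{thm:intro-alg}
Let $d\ge3$. With any finite list of queries $\sgn P(x,y,f(x),f(y))$, where each $P$ is a real polynomial, perfectly learning $(\R,H_d)$ requires $q(n)\ge n/2$.
\end{theorem}

These results concern which queries make active learning possible at all. The power of $d$ that we obtain in Theorem~\ref{thm:intro-two} is much larger than the $d^3$ of BHYY. Our proof of Theorem~\ref{thm:intro-main} uses measurability, and it gives no bound on the bit length of the hard sample.

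\subsection{Related work}
\paragraph{Enriched Queries:} The closest work is that of BHYY, discussed above. KLMZ \cite{KLMZ} showed that comparisons learn halfspaces in $\R^2$ but not in $\R^3$. Kane, Lovett, and Moran \cite{KLM} introduced generalized comparisons. For PTFs these are the queries $\sgn(\alpha f(x)-\beta f(y))$, and $O(d^4\log d\log n)$ of them suffice. General linear queries give nearly optimal bounds \cite{HKLM}. These algorithms use fewer queries than ours, but they draw on an infinite family of query types, with real weights tuned to the sample. Theorem~\ref{thm:intro-two} uses a finite family fixed in advance.

\paragraph{Lower Bounds via Ramsey Theory:} Our hard instance is a star in the sense of Hanneke and Yang \cite{HY}, as are those of KLMZ and BHYY: a base hypothesis, and one alternative for each point. Theirs are explicit. Ours must depend on the oracle, because the question ``is $f(x)=g(x)$?'' separates a given base $g$ from all alternatives in $d+1$ queries. Using Ramsey theory to control arbitrary queries goes back to Yao \cite{Yao} and to Moran, Snir, and Manber \cite{MSM}. The plan of forcing an arbitrary function to agree along two different approaches to a point was suggested by Bagemihl's ambiguous point theorem \cite{Bag}, although we do not use that theorem.

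\paragraph{Tools for the Upper Bound:} We count roots by the growth of $|f|$, the principle behind Jensen's formula. Cutting the line into intervals on which a polynomial behaves like a monomial is standard in harmonic analysis (see e.g.\ \cite{DW}). Interpolating at nodes of maximal determinant is the classical idea behind Fekete points and barycentric spanners \cite{AK}.

\subsection{Roadmap}
Section~\ref{sec:prelims} states the two results that we use from the literature. Section~\ref{sec:one} proves Theorem~\ref{thm:intro-main}. Section~\ref{sec:two}, which is independent of Section~\ref{sec:one}, proves Theorems~\ref{thm:intro-two} and~\ref{thm:intro-alg}.

\section{Preliminaries}\label{sec:prelims}
We write $[N]=\{1,\ldots,N\}$ and use $u$ for the variable of a polynomial. Roots are complex and counted with multiplicity. The two points in a two-point query may coincide.

\subsection{Inference Dimension}
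Fix a set of query types and a target $f$. A set $U\subset\R$ \emph{infers} $x$ if every $g\in H_d$ that agrees with $f$ on all queries about points of $U$ satisfies $\sgn g(x)=\sgn f(x)$. The \emph{inference dimension} is the least $k$ such that, for every $f$ and every $S$ of size $k$, some $x\in S$ is inferred by $S\setminus\{x\}$.

\begin{theorem}[KLMZ \cite{KLMZ}]\label{thm:KLMZ}
Suppose that the inference dimension is at most $k$, and that at most $p(m)$ yes/no queries, including labels, are available on any $m$ points. Then $q(n)\le O(p(4k)\log n)$.
\end{theorem}

To apply this to a query with finitely many answers, we treat each bit of the answer as a yes/no query.

\subsection{Block Sequences}
For finite sets of integers, $A<B$ means that every element of $A$ is less than every element of $B$. A \emph{block sequence} in $[N]$ is a sequence $B_0<B_1<\cdots$ of nonempty subsets of $[N]$. Its \emph{length} is its number of blocks. We use the finite form of the Milliken--Taylor theorem.

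\begin{theorem}[{Milliken \cite{Mil}, Taylor \cite{Tay}; see \cite[Theorem 7]{Tyr}}]\label{thm:MT}
For all positive integers $k\le M$ and $r$ there is an $N$ with the following property. For every $r$-coloring of the block sequences of length $k$ in $[N]$, there is a block sequence $C$ of length $M$ in $[N]$ such that all block sequences of length $k$ whose blocks are unions of blocks of $C$ have the same color.
\end{theorem}

\section{One-Point Queries}\label{sec:one}
Say that $Q$ is \emph{blind to} $e\in H_d$ at $x$ if $e(x)=0$ and
\[
Q(x,f+te)=Q(x,f)\qquad\text{for all } f\in H_d,\ t\in\R .
\]
Derivative queries are blind to $(u-x)^d$. We show that this is the only blind direction an oracle can afford.

\begin{theorem}[Theorem~\ref{thm:intro-main}, extended version]\label{thm:main}
Suppose that for uncountably many $x$, the one-point oracle $Q$ is blind at $x$ to a polynomial $e_x$ that is not a scalar multiple of $(u-x)^d$. Then for every $n$ there are distinct points $x_1,\ldots,x_{n+1}$, polynomials $f_1,\ldots,f_{n+1}\in H_d$, and an answer $c\in\Sigma$ such that for all $i$ and all $l\ne i$,
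\[
f_i(x_i)<0,\qquad f_i(x_l)\ge0,\qquad Q(x_l,f_i)=c .
\]
\end{theorem}

Here is the idea. Suppose that $e_x$ vanishes to order $j$ at $x$. The points $x_1>x_2>\cdots$ will converge rapidly, and $f_i$ will have a cluster of $j+1$ roots at the scale of $x_i$. Earlier points see this cluster from far away, while later points see it from inside. We must make the oracle answer identically in both positions.

Blindness lets us disguise the inside as the outside. If $g$ has a tiny cluster that the point $z$ sees from far away, then $g-te_z$ has a much larger cluster around $z$, and yet it looks exactly like $g$ at $z$. For the disguise to match, $g$ must be a polynomial of the same kind on a smaller scale, which seems to require an infinite regress. However, if the weights $t$ are random, then after $j+1$ steps the polynomial has a density on $H_d$, and a measurable oracle is unlikely to notice one more small step. Theorem~\ref{thm:MT} then makes the answers agree across scales.

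\subsection{Choosing the Points}
Append the label $\sgn f(x)$ to $Q(x,f)$. This preserves measurability, and it preserves blindness because $e_x(x)=0$. So we may assume that each answer determines the label.

Each $e_x$ is nonzero and vanishes at $x$ to some exact order $j$ with $1\le j\le d-1$. Scale it so that its Taylor expansion at $x$ begins with $(u-x)^j$. Then for $0\le i\le j$,
\begin{equation}\label{eq:taylor}
e_x^{(i)}(z)=\frac{j!}{(j-i)!}\,(z-x)^{j-i}\,\kappa_{x,i}(z),
\end{equation}
where $\kappa_{x,i}$ is a polynomial with $\kappa_{x,i}(x)=1$. Hence there is a bounded open interval $J\ni x$ with rational endpoints such that
\begin{equation}\label{eq:kappa}
\tfrac12\le\kappa_{x,i}(z)\le2\qquad\text{for all } z\in J,\ 0\le i\le j .
\end{equation}
There are countably many pairs $(j,J)$, so one pair serves an uncountable set $X\subseteq J$. Fix this pair, and set
\[
T=j+1,\qquad \Gamma=2^{j+5},\qquad \Lambda=4^{j+4}(j+1)! .
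\]
The polynomials $e_x$ with $x\in X$ form a bounded subset of $H_d$, since $|e_x|\le2|J|^j$ on $J$.

Let $\gamma$ be the standard Gaussian measure on $H_d$, and give $X$ the metric
\[
\varrho(x,y)=|x-y|+\gamma\{f:Q(x,f)\ne Q(y,f)\}.
\]

\begin{lemma}\label{lem:left}
After deleting countably many points from $X$, the following holds. For every $x\in X$ and $\eta>0$ there is a $y\in X$ with $y<x$ and $\varrho(x,y)\le\eta$.
\end{lemma}
\begin{proof}
The space $(X,\varrho)$ is separable, since the indicator functions of the answers embed it isometrically, up to normalization, in $\R\times L^1(\gamma)^{\Sigma}$. Fix a countable base. For each basic open set $U$, let $U^*$ be the set of $x\in U$ for which $U\cap(-\infty,x]$ is countable. Like every set of reals, $U^*$ has a countable cofinal subset, so $U^*$ is countable. Delete all the sets $U^*$. Every neighborhood of a remaining point contained uncountably many points to its left, and only countably many of them were deleted.
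\end{proof}

From now on $X$ is the set given by Lemma~\ref{lem:left}. The next lemma says that the oracle rarely notices small changes to a random polynomial. All norms are Euclidean norms on coefficients.

\begin{lemma}\label{lem:cont}
Let $\xi$ be uniform on a box in $\R^{d+1}$, let $L:\R^{d+1}\to H_d$ be a linear bijection, and let $x\in X$ and $\theta>0$. There is an $\eta>0$ such that
\[
\Pr\bigl[Q(x',L'\xi+b)\ne Q(x,L\xi)\bigr]\le\theta
\]
for all $x'\in X$, linear maps $L'$, and $b\in H_d$ with $\max\{\varrho(x,x'),\|L'-L\|,\|b\|\}\le\eta$.
\end{lemma}
\begin{proof}
Write $G=L\xi$ and $G'=L'\xi+b$. For small $\eta$ we have $|\det L'|\ge|\det L|/2$, and $G'$ lies in a fixed bounded set. So the laws of $G$ and $G'$ are at most $C\gamma$, for a constant $C$ independent of $L'$ and $b$.

Choose compact sets $K_c\subseteq\{f:Q(x,f)=c\}$, for $c\in\Sigma$, whose union has $\gamma$-measure at least $1-\theta/(3C)$. They are at positive distance from one another. For small $\eta$, the difference $\|G-G'\|$ is always below this distance. Thus $Q(x,G')=Q(x,G)$ unless $G$ or $G'$ misses the union, which has probability at most $2\theta/3$. Finally,
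\[
\Pr[Q(x',G')\ne Q(x,G')]\le C\varrho(x,x')\le\theta/3
\]
for small $\eta$.
\end{proof}

A \emph{tree} of depth $N$ consists of points $y_A\in X$, for $A\subseteq[N]$, and positive numbers $\beta_m,\sigma_m$, for $m\in[N]$, such that
\[
\beta_m\le y_A-y_{A\cup\{m\}}\le\varrho(y_A,y_{A\cup\{m\}})\le\sigma_m\quad(A\subseteq[m-1]),
\qquad
\sigma_{m+1}\le\frac{\beta_m}{2\Lambda}\quad(m<N).
\]
By Lemma~\ref{lem:left} we can build a tree level by level, choosing $\sigma_{m+1}$ as small as we like after the first $m$ levels are fixed. In any tree $\sigma_{m+1}\le\sigma_m/2$. So if $A<B$ and $m=\min B$, then adding the elements of $B$ in increasing order gives
\begin{equation}\label{eq:gaps}
\beta_m\le y_A-y_{A\cup B}\le\varrho(y_A,y_{A\cup B})\le2\sigma_m .
\end{equation}

\subsection{Cascades}
Given a tree, draw the following independently. Let $\tau_m$ be uniform on $[\Gamma\sigma_m,2\Gamma\sigma_m]$ for each $m\in[N]$. Let $W$ be a polynomial of degree at most $d-j-1$ whose coefficients are uniform on a box around the constant polynomial $1$. We take this box small enough that $\frac12\le W\le2$ on $J$.

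\begin{definition}[Cascade]
Let $B=(B_0,\ldots,B_{2h})$ be a block sequence in $[N]$, with $h\ge1$. For $1\le k\le h$, define its nodes $z_k=y_{B_0\cup\cdots\cup B_{2k}}$ and its weights $t_k=\tau_{\min B_{2k}}$. The cascade of $B$ is
\[
F_B(u)=(u-z_h)^{j+1}W(u)-\sum_{k=1}^{h}t_k\,e_{z_k}(u)\ \in H_d .
\]
\end{definition}

Note that $F_B$ depends on $B_0$ and $B_1$ only through their union. Call $B$ \emph{short} if $h=T$ and \emph{long} if $h=T+1$. For long $B$, let $B^-$ be the short sequence obtained by dropping its last two blocks.

We need three facts about cascades. The first gives their signs at two points.

\begin{lemma}\label{lem:signs}
For every outcome of the random choices, $F_B(y_{B_0})>0$ for every short $B$, and $F_B(y_{B_0\cup B_1})<0$ for every long $B$.
\end{lemma}
\begin{proof}
By \eqref{eq:taylor} and \eqref{eq:kappa}, we have $\frac12(x-z)^j\le e_z(x)\le2(x-z)^j$ whenever $z<x$ are in $X$.

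Let $B$ be short. Put $x=y_{B_0}$, $m=\min B_1$, and $s=x-z_T$. Then $s\ge\beta_m$ by \eqref{eq:gaps}. Every node lies in $[x-s,x)$, and every weight is at most $2\Gamma\sigma_{m+1}\le\Gamma s/\Lambda$. Since $\Lambda>4T\Gamma$,
\[
F_B(x)\ge\tfrac12s^{j+1}-T\cdot\frac{\Gamma s}{\Lambda}\cdot2s^j>0 .
\]

Now let $B$ be long. Put $x=y_{B_0\cup B_1}$, $m=\min B_2$, and $s=x-z_1$. By \eqref{eq:gaps}, we have $\beta_m\le s\le2\sigma_m$ and $z_1-z_{T+1}\le2\sigma_{m+1}\le s$. Every term $t_ke_{z_k}(x)$ is positive, and $t_1=\tau_m\ge\Gamma s/2$. Therefore
\[
F_B(x)\le2(2s)^{j+1}-\frac{\Gamma s}{2}\cdot\frac{s^j}{2}=(2^{j+2}-2^{j+3})s^{j+1}<0 . \qedhere
\]
\end{proof}

The second fact is that a short cascade has a density on $H_d$. For short $B$, write $\xi_B=(W,t_1,\ldots,t_T)$. This vector is uniform on a box of dimension $(d-j)+T=d+1$. Moreover $F_B=L_B\xi_B$, where the linear map $L_B$ is determined by the nodes.

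\begin{lemma}\label{lem:span}
For every short $B$, the map $L_B$ is a bijection.
\end{lemma}
\begin{proof}
Put $s_k=z_k-z_T$, which is positive for $k\le j$. If $k<j$ and $m=\min B_{2k+1}$, then \eqref{eq:gaps} gives $s_k\ge\beta_m$ and $s_{k+1}\le2\sigma_{m+1}$. Hence $s_k\ge\Lambda s_{k+1}$.

Suppose that $L_B$ sends some vector $(W,t_1,\ldots,t_T)$ to the zero polynomial. Take the derivatives of orders $i=0,\ldots,j-1$ at $z_T$. After dividing each equation by a nonzero constant, \eqref{eq:taylor} gives
\[
\sum_{k=1}^{j}\kappa_{z_k,i}(z_T)\,s_k^{\,j-i}\,t_k=0\qquad(0\le i<j).
\]
Expand the determinant of this system, and let $\Pi=s_1^js_2^{j-1}\cdots s_j$. By \eqref{eq:kappa}, the diagonal term is at least $2^{-j}\Pi$. Any other assignment of the exponents to $s_1,\ldots,s_j$ can be sorted into decreasing order by swaps, each of which multiplies the product by at least $\Lambda$. So every other term has absolute value at most $2^j\Pi/\Lambda$.

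Since $\Lambda>4^jj!$, the determinant is nonzero, and $t_1=\cdots=t_j=0$. The $j$th derivative at $z_T$ now gives $t_T=0$, and then $W=0$.
\end{proof}

The third fact ends the regress. For a suitable tree, the oracle sees neither the last step of a long cascade nor a small move of the query point.

\begin{proposition}\label{prop:stable}
For every $N$ there are a tree of depth $N$ and an outcome of $W,\tau_1,\ldots,\tau_N$ such that, for every long $B$ and every $A\subseteq[N]$,
\begin{equation}\label{eq:stable}
Q(y_A,F_B)=Q(y_{A\cap[m]},F_{B^-}),\qquad\text{where } m=\max B_{2T}.
\end{equation}
\end{proposition}
\begin{proof}
There are at most $(2T+4)^N2^N$ pairs $(B,A)$. Let $\theta$ be half the reciprocal of this number. By a union bound, it suffices to build a tree in which each instance of \eqref{eq:stable} fails with probability at most $\theta$.

Suppose that the first $m$ levels are fixed. They determine $L_{B'}$ and the law of $\xi_{B'}$ for every short $B'$ in $[m]$. By Lemma~\ref{lem:span}, we may apply Lemma~\ref{lem:cont} to each such $B'$ and each point $y_{A'}$ with $A'\subseteq[m]$. Let $\eta_m>0$ work for all of these finitely many cases.

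Consider a long $B$ with $\max B_{2T}=m$, in any completion of the tree. We have
\[
F_B=F_{B^-}+\bigl[(u-z_{T+1})^{j+1}-(u-z_T)^{j+1}\bigr]W-t_{T+1}e_{z_{T+1}},
\]
where $|z_{T+1}-z_T|\le2\sigma_{m+1}$ and $t_{T+1}\le2\Gamma\sigma_{m+1}$. Condition on $t_{T+1}$, which is independent of $\xi_{B^-}$. Since $J$ and the polynomials $e_x$ are bounded, we can write
\[
F_B=L'\xi_{B^-}+b,\qquad \max\{\|L'-L_{B^-}\|,\|b\|\}\le C_0\sigma_{m+1},
\]
where $C_0\ge2$ depends only on $d$ and $J$. Also, \eqref{eq:gaps} gives $\varrho(y_A,y_{A\cap[m]})\le2\sigma_{m+1}$ for every $A\subseteq[N]$. So it is enough to choose $\sigma_{m+1}\le\eta_m/C_0$ at each level.
\end{proof}

\subsection{The Hard Instance}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N$ from Theorem~\ref{thm:MT}, with $k=2T+1$, $M=2+(n+1)(2T+1)$, and $r=|\Sigma|$. Fix a tree and an outcome as in Proposition~\ref{prop:stable}. Color each short block sequence $B$ by
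\[
\chi(B)=Q(y_{B_0},F_B).
\]
Theorem~\ref{thm:MT} gives a color $c$ and a block sequence, which we write as
\[
D_0<D_1<C_{1,0}<\cdots<C_{1,2T}<C_{2,0}<\cdots<C_{n+1,2T},
\]
such that every short sequence of unions of these blocks has color $c$. By Lemma~\ref{lem:signs}, the label recorded in $c$ is $+1$.

Define $A_0=D_0$, $A_1=D_0\cup D_1$, and $A_{i+1}=A_i\cup C_{i,0}$ for $1\le i\le n+1$. Put $x_i=y_{A_i}$ for $0\le i\le n+2$. These points are strictly decreasing. For $0\le l<i\le n+1$, consider the long sequence
\[
B^{l,i}=(A_l,\ A_i\setminus A_l,\ C_{i,0},\ C_{i,1},\ldots,C_{i,2T}).
\]
The union of its first two blocks is $A_i$, so its cascade does not depend on $l$. Call this cascade $f_i$. Lemma~\ref{lem:signs} gives $f_i(x_i)<0$. It remains to show that $Q(x_l,f_i)=c$ for $l\ne i$, since this also gives $f_i(x_l)\ge0$. Let $m=\max C_{i,2T-2}$, which is the index in \eqref{eq:stable} for each $B^{l,i}$.

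\emph{Earlier points.} If $l<i$, then $A_l\subseteq[m]$. Applying \eqref{eq:stable} to $B=B^{l,i}$ gives
\[
Q(x_l,f_i)=Q(y_{A_l},F_{B^-})=\chi(B^-)=c .
\]

\emph{Later points.} If $l>i$, then $A_l\cap[m]=A_{i+1}=A_{i+1}\cap[m]$. Applying \eqref{eq:stable} to $B^{0,i}$, once with $A_l$ and once with $A_{i+1}$, gives $Q(x_l,f_i)=Q(x_{i+1},f_i)$.

The first node of $B^{0,i}$ is $x_{i+1}$. Its remaining nodes and weights are exactly those of the short sequence $E=(A_{i+1},C_{i,1},\ldots,C_{i,2T})$. Thus
\[
f_i=F_E-\tau_{\min C_{i,0}}\,e_{x_{i+1}} .
\]
The oracle is blind to $e_{x_{i+1}}$ at $x_{i+1}$, so
\[
Q(x_{i+1},f_i)=Q(x_{i+1},F_E)=\chi(E)=c . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-main}]
The common kernel of $\mathcal D_x$ is spanned by $(u-x)^d$. If $\mathcal D_x\not\subseteq\mathcal V_x$, then by duality the common kernel of $\mathcal V_x$ contains a polynomial outside this span. The oracle is blind to that polynomial at $x$, so Theorem~\ref{thm:main} applies.

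Let $S=\{x_1,\ldots,x_n\}$, and consider a learner that labels $S$ correctly with probability at least $1-\delta$ for every target. With the same random bits, its runs on $f_{n+1}$ and $f_i$ coincide until it queries $x_i$. These two targets label $x_i$ differently. So on target $f_{n+1}$ the learner queries each $x_i$ with probability at least $1-2\delta$, and it makes at least $(1-2\delta)n$ queries in expectation. Taking $\delta=0$ and $\delta=1/3$ gives the first two claims.

For PAC learning, take $n=\lceil1/\eps\rceil-1$ and the uniform distribution on $S$. A hypothesis with error at most $\eps$ must then label all of $S$ correctly.
\end{proof}

\section{Beyond One-Point Queries}\label{sec:two}
A one-point oracle has no way to compare the scale of the sample with the scale on which $f$ varies. A second point supplies this comparison.

\subsection{Upper Bound with Ratio Queries}
\begin{theorem}[Theorem~\ref{thm:intro-two}, extended version]\label{thm:two}
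With either ratio queries or first-order queries, the inference dimension of $(\R,H_d)$ is $O(d^6\log d)$.
\end{theorem}

Both models have $O(dm^2)$ yes/no queries on $m$ points, so Theorem~\ref{thm:intro-two} follows from Theorem~\ref{thm:KLMZ}.

In both models, the queries on $(x,x)$ and the label of $x$ reveal whether $f(x)=0$. Both models also reveal whether two points are \emph{close}, meaning that $f(x)f(y)\ne0$ and $\lambda_f(x,y)\le1/(4d)$. We give two inference rules, and then show that one of them applies to every large sample. The first rule handles regions where $f$ is almost constant.

\begin{lemma}\label{lem:flat}
If $d+2$ points have the same label and are pairwise close, then one of them is inferred by the others.
\end{lemma}
\begin{proof}
Choose $v_0,\ldots,v_d$ among the points to maximize the absolute value of their Vandermonde determinant, and let $x$ be the remaining point. Let $\ell_0,\ldots,\ell_d$ be the Lagrange polynomials of these nodes. Each $\ell_i(x)$ is a Vandermonde determinant divided by the maximal one, so $|\ell_i(x)|\le1$. Also $\sum_i\ell_i(x)=1$.

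If $g$ agrees with $f$ on all queries about the nodes, then $|g(v_i)/g(v_0)-1|\le e^{1/(4d)}-1\le1/(2d)$. Therefore
\[
\frac{g(x)}{g(v_0)}=1+\sum_{i=1}^d\ell_i(x)\Bigl(\frac{g(v_i)}{g(v_0)}-1\Bigr)\ge\frac12 ,
\]
so $g$ gives $x$ the common label.
\end{proof}

The second rule counts roots. Let $K=16d^2$. A \emph{chain} with center $a$ is a sequence $v_1,v_2,\ldots$ of points strictly on one side of $a$ whose distances $s_i=|v_i-a|$ satisfy $s_{i+1}\ge Ks_i$. We call $(v_i,v_{i+1})$ a \emph{link}. It is \emph{clean} for a nonzero $g\in H_d$ if no root $\rho$ of $g$ satisfies
\[
s_i/K<|\rho-a|<Ks_{i+1}.
\]
In that case, its \emph{count} for $g$ is the number of roots with $|\rho-a|\le s_i/K$. The displayed ranges are disjoint for links whose indices differ by at least three. Hence at most $3d$ links are unclean for $g$.

\begin{lemma}\label{lem:count}
Let the link $(x,y)$ be clean for both $f$ and $g$. If $f$ and $g$ agree on all queries about $a,x,y$, in either model, then the link has the same count for both.
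\end{lemma}
\begin{proof}
Let $\nu$ be the count for $f$. Call the $\nu$ counted roots inner, and the others outer.

\emph{Ratio queries.} Let $\Delta=\ln(|y-a|/|x-a|)\ge\ln K\ge4$, and let $v\in\{x,y\}$. For an inner root, $|v-\rho|/|v-a|$ is within $1/K$ of $1$. For an outer root, $|v-\rho|/|a-\rho|$ is within $1/K$ of $1$. Factor $f$ and use $|\ln(1+\zeta)|\le2|\zeta|$ for $|\zeta|\le\frac12$ to get
\[
|\lambda_f(x,y)-\nu\Delta|\le\frac{4d}{K}=\frac1{4d}.
\]
So the answer is \textsf{close} exactly when $\nu=0$. If $\nu\ge1$, then $|\ln\lambda_f(x,y)-\ln(\nu\Delta)|\le1/(8d)$. The same statements hold for $g$ and its count $\nu'$.

It remains to exclude, by symmetry, the case $1\le\nu<\nu'\le d$. Here $1/d\le\ln(\nu'/\nu)\le\ln d$, and therefore
\[
\tfrac32\le2d\ln\lambda_g(x,y)-2d\ln\lambda_f(x,y)\le2d\ln d+\tfrac12<2d^2-1 .
\]
The two floors then differ by an integer strictly between $0$ and $2d^2$. So $R_f(x,y)\ne R_g(x,y)$.

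\emph{First-order queries.} We have
\[
\frac{(x-a)f'(x)}{f(x)}=\sum_\rho\frac{x-a}{x-\rho}.
\]
Each inner term is within $1/(K-1)$ of $1$, and each outer term is within $1/(K-1)$ of $0$. The sum is thus at distance less than $\frac12$ from $\nu$. So the label of $x$ and the queries on $(x,a)$ determine $\nu$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $f\ne0$. If $S$ contains a chain with $(3d+1)(6d+4)$ links, together with its center, then some $x\in S$ is inferred by $S\setminus\{x\}$.
\end{lemma}
\begin{proof}
Split the chain into $3d+1$ runs of $6d+4$ consecutive links. In some run, every link is clean for $f$. The root-free ranges of consecutive links overlap, so all links of this run have the same count $\nu$ for $f$, and all of its points have the same label.

Let $x$ be the middle point of the run. On each side of $x$, the run has $3d+1$ links that do not involve $x$. Suppose that $g$ agrees with $f$ on all queries about $S\setminus\{x\}$. Then $g\neq0$, so on each side one of these links is clean for $g$. By Lemma~\ref{lem:count}, both links have count $\nu$ for $g$. Hence $g$ has no root in the interval spanned by the two links. This interval contains $x$, so $g$ gives $x$ the common label of the run.
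\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $w=(d+1)\lceil4d^2\ln K\rceil$ and $M=(3d+1)(6d+4)+1$. Let $S$ have size $d+2d(wM+1)=O(d^6\log d)$. If $f=0$, then any $d+1$ points infer all others. If $f$ is a nonzero constant, then Lemma~\ref{lem:flat} applies.

Otherwise, let $Z$ be the set of real parts of the roots of $f$. Classify each point of $S\setminus Z$ by a nearest element of $Z$, and by the side of that element on which it lies. There are at most $2d$ classes, so some class $S'$ has at least $wM+1$ points. Let $p$ be its element of $Z$, and let $a$ be the point of $S'$ nearest to $p$.

For every $v$ in the convex hull of $S'$ and every root $\rho$, we have $|v-\rho|\ge|v-p|>|v-a|$. So all of $S'$ has the same label, and $|f'(v)/f(v)|\le d/|v-a|$ for $v\ne a$ in the hull. Integrating gives
\[
\lambda_f(x,y)\le d\,\bigl|\ln|x-a|-\ln|y-a|\bigr|\qquad(x,y\in S'\setminus\{a\}).
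\]

Consider the numbers $\ln|x-a|$ for $x\in S'\setminus\{a\}$. If an interval of length $1/(4d^2)$ contains $d+2$ of them, then the corresponding points are pairwise close, and Lemma~\ref{lem:flat} applies. If not, every interval of length $\ln K$ contains at most $w$ of them. Choosing points greedily in order of distance from $a$ then gives a chain of $M$ points with center $a$, and Lemma~\ref{lem:chain} applies.
\end{proof}

\subsection{Algebraic Query Lower Bound}\label{sec:alg}
We finish by showing that the ratio query cannot be replaced by polynomial inequalities in the two points and their values. In particular, finitely many generalized comparisons do not suffice.

\begin{proof}[Proof of Theorem~\ref{thm:intro-alg}]
For $x>y$ with $f(x),f(y)>0$, each query on $(x,y)$ or $(y,x)$ is the sign of a polynomial in
\[
y,\qquad h=x-y,\qquad r=f(y)/f(x),\qquad v=f(x).
\]
A query on $(y,y)$ is the sign of a polynomial in $y$ and $v=f(y)$ alone. Collect these finitely many polynomials and discard any that vanish identically. Let $D$ be an integer exceeding twice their largest degree.

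In each polynomial, select the terms with the lowest power of $v$, among these the lowest power of $r$, and among these the lowest power of $h$. The coefficient of the selected monomial is a nonzero polynomial in $y$. Choose $p\in\R$ at which none of these coefficients vanishes. On the region
\begin{equation}\label{eq:region}
|y-p|\le\eta,\qquad0<h\le\eta,\qquad0<r\le h^D,\qquad0<v\le r^D,
\end{equation}
with $\eta<1$, every other monomial in $h,r,v$ that occurs is at most $h$ times the selected one. So for small $\eta$, each polynomial has constant sign on \eqref{eq:region}.

Let $s_1=\eta$ and $s_{l+1}=s_l(s_l/2)^D/100$, and put $x_l=p+s_l$. For $1\le i\le n+1$ and a small $\alpha>0$, define the cubic
\[
f_i(u)=\alpha\,(u-p)(u-p-s_i/2)(u-p-2s_i).
\]
Then $f_i(x_i)<0$. For $l\ne i$, the value $f_i(x_l)$ lies between $\frac12$ and $1$ times $\alpha s_l\max(s_l,s_i)^2$.

Take $x=x_l$ and $y=x_{l'}$, where $l<l'$ and neither index equals $i$. Then $s_l/2\le h\le\eta$ and $0<r\le2s_{l'}/s_l\le h^D$. Since $r$ does not depend on $\alpha$, a small enough $\alpha$ puts all of these pairs in \eqref{eq:region}. It also ensures $0<f_i(x_l)\le\eta^{D^2}$ for $l\ne i$, which fixes the answers on $(x_l,x_l)$.

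On the sample $\{x_1,\ldots,x_n\}$, the targets $f_i$ and $f_{n+1}$ therefore agree on every query that avoids $x_i$, but they label $x_i$ differently. A perfect learner with target $f_{n+1}$ must mention every point, which takes at least $n/2$ queries.
\end{proof}

\end{document}
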